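\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ty}{\mathsf{t}}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ov}{ov}

\begin{document}
\title[The Lov\'asz Theta Function of a Planted Coloring]{The Lov\'asz Theta Function of a Planted Coloring\\ and Detection without Refutation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the Lov\'asz $\vartheta$ function of a random $d$-regular graph with a planted $k$-coloring, for $d$ of order $k^2$, up to an additive error that vanishes as $k$ grows. It departs from its value on an unplanted graph at the Kesten-Stigum threshold, through an explicit fourth-order transition, and reaches $k-o_k(1)$ at $d=4k^2-6k+o(k)$. Up to that point the planted coloring lowers $\vartheta$ by at most $1/4+o_k(1)$, although it lowers Hoffman's eigenvalue bound by a constant factor. We also show that the departure occurs exactly at the Kesten-Stigum threshold for every fixed $k$ and every disassortative regular block model, once short odd cycles are accounted for. Thus the value of the degree-two sum-of-squares relaxation detects a planted partition at degrees roughly four times smaller than those at which it can refute one.
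\end{abstract}

\section{Introduction}

A convex relaxation can reveal a planted solution in two ways. It may certify that a typical random instance has no solution, so that any instance it fails to refute is suspect. Or its optimal value may simply shift when a solution is planted, even though it is too weak to refute anything. Does the second effect set in before the first? If so, how large is the shift?

We study these questions for graph coloring and community detection. Fix $k\ge2$, $d\ge3$ and $0\le\tau<1$. In the \emph{regular block model} we choose a random partition $\sigma$ of $n$ vertices into $k$ groups, and then a random $d$-regular graph in which a fraction $\tau/k$ of the edges lie inside groups. The case $\tau=0$ is the \emph{planted coloring model}. Efficient algorithms are conjectured~\cite{decelle,bkm} to distinguish this model from the uniformly random regular graph $G_{n,d}$ only above the Kesten-Stigum threshold
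\[
d_\KS=\rho^{-2}+1\,,\qquad\text{where}\quad \rho=\frac{\tau-1}{k-1}\,.
\]

The Lov\'asz function $\vartheta(\overline G)$ is a semidefinite lower bound on the chromatic number. Banks, Kleinberg, and Moore~\cite{bkm} identified it with degree-two sum-of-squares for coloring, and introduced a relaxed version $\hat\vartheta\le\vartheta$ that plays the same role for partitions. They proved that on $G_{n,d}$ both are at least $\vartheta_d-o(1)$, where
\[
\vartheta_d=1+\frac{d}{2\sqrt{d-1}}\,,
\]
and that this is tight up to an additive constant. So $k$-colorability cannot be refuted in this way until $d\approx4d_\KS$, and they concluded that the relaxation cannot distinguish the two models before that point.

This conclusion concerns tests that work by refutation. It leaves open what $\vartheta$ actually equals on the planted model, which is the question we answer.

\textbf{Main results.}
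An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$ with all other parameters fixed. Define $\Delta(\lambda)=0$ for $\lambda\le1$ and $\Delta(\lambda)=1/4$ for $\lambda\ge2$. For $1<\lambda<2$, set
\begin{equation}\label{eq:Delta}
\Delta(\lambda)=\frac{(1-s)^4\,(2-s^2)}{4\lambda}\,,
\qquad\text{where $s\in(0,1)$ solves}\quad 2-2s^2+s^3=\lambda\,.
\end{equation}
This is a continuous function with values in $[0,1/4]$.

\begin{theorem}\label{thm:formula}
Let $d=d(k)$ satisfy $\sqrt d/k\to\lambda\in(0,\infty)$, and draw $G$ from the planted coloring model. For every $\eps>0$ and all sufficiently large $k$, w.h.p.
\[
\Big|\,\vartheta(\overline G)-\min\big\{k,\ \vartheta_d-\Delta(\lambda)\big\}\Big|\le\eps\,.
\]
The same holds for the vector chromatic number of $G$.
\end{theorem}

There are two transitions. The first is at the Kesten-Stigum threshold $\lambda=1$, just above which $\Delta(\lambda)\sim(\lambda-1)^4/4$. The second is visible when $d=4(k-1)^2+tk+o(k)$, where the theorem gives
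\[
\vartheta(\overline G)=k-\tfrac18\max\{2-t,0\}+o_k(1)\,.
\]
Refutation on $G_{n,d}$ becomes possible at $t=0$, but the planted coloring does not become an asymptotically optimal vector coloring until $t=2$, that is, until $d=4k^2-6k+o(k)$.

The first transition can be located exactly without taking $k$ or $d$ large. Let $\gamma$ be the length of the shortest odd cycle of $G$, with $\gamma=\infty$ if there is none. This cycle alone forces $\vartheta(\overline G)\ge1+\sec(\pi/\gamma)$.

\begin{theorem}\label{thm:threshold}
Fix $k\ge2$, $d\ge3$ and $0\le\tau<1$, and draw $G$ from the regular block model.
\begin{enumerate}
\item[(a)] If $d\le d_\KS$, then w.h.p.\ $\hat\vartheta(\overline G)=\vartheta_d+o(1)$ and $\vartheta(\overline G)=\max\{\vartheta_d,1+\sec(\pi/\gamma)\}+o(1)$.
\item[(b)] If $d>d_\KS$, there is a constant $\delta>0$ such that w.h.p.
\[
\hat\vartheta(\overline G)\le\vartheta_d-\delta
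\qquad\text{and}\qquad
\vartheta(\overline G)\le\max\{\vartheta_d-\delta,\ 1+\sec(\pi/\gamma)\}+o(1)\,.
\]
Moreover, every solution of either program with value at most $\vartheta_d-\delta/2$ has overlap with $\sigma$, in the sense of~\eqref{eq:ov}, bounded below by a positive constant.
\end{enumerate}
\end{theorem}

Together with the lower bound of~\cite{bkm}, this shows that comparing $\hat\vartheta$ with $\vartheta_d$ detects the planted partition whenever $d>d_\KS$. The same is true of $\vartheta$ itself if $d\ge15$, since then $\vartheta_d>3\ge1+\sec(\pi/\gamma)$. For planted colorings with $k\ge5$, this covers every $d>d_\KS$.

\textbf{Related work.}
For the two-group block model with Poisson degrees, Montanari and Sen~\cite{ms} showed that the basic semidefinite program approaches the Kesten-Stigum threshold as $d\to\infty$. Javanmard, Montanari, and Ricci-Tersenghi~\cite{jmr} predicted that in that model it narrowly misses the threshold at finite $d$. Banks, Mohanty, and Raghavendra~\cite{bmr} reached the threshold, in the regular model as well, using a sufficiently high level of a new hierarchy whose constraints encode the statistics of the planted model. Theorem~\ref{thm:threshold} shows that on regular graphs no added constraints are needed. We know of no earlier determination of $\vartheta$ on the planted model between $d_\KS$ and $4d_\KS$.

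Above $d_\KS$ the adjacency matrix has outlying eigenvalues~\cite{bmr}. Bowen~\cite{bowen} locates them and proves strong convergence for a permutation version of the model, and announces related work with Embry on the configuration model. The spectrum does not determine $\vartheta$, however. For $1<\lambda<2$ the outliers pull Hoffman's bound down to $(1+o_k(1))\sqrt d/(\lambda+1/\lambda)$ or less, while $\vartheta$ stays near $\sqrt d/2$. The dual program can hide the outliers by reweighting the edges, and $\Delta(\lambda)$ is the price of doing so. At $\lambda=2$ the optimal weights make the coloring nearly equitable, echoing the use of equitable partitions as a quiet planting by Bandeira, Banks, Kunisky, Moore, and Wein~\cite{bbkmw}.

Several ingredients of our proofs come from earlier work. The upper bounds add a small multiple of an outlier to a solution built from the bulk, as in~\cite{ms}, and the bulk part uses the non-backtracking random walk vectors of Banks and Trevisan~\cite{bt}. The lower bounds use a weighted Bethe Hessian~\cite{skz}. They need a Friedman-type theorem~\cite{friedman} in the spirit of~\cite{bowen}, for weights that depend on the colors but only for bounded test vectors. We prove this directly, drawing on the counting method of Backhausz and Szegedy~\cite{bs}, the typed configuration model of Bordenave and Caputo~\cite{bc}, and the device of revealing a small random set of coordinates~\cite{montanari}. Austin~\cite{austin} uses entropy to a similar end for random unitary matrices.

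\section{Vector Colorings, Broadcast Trees, and the Lov\'asz $\vartheta$ Function}

\subsection{Two semidefinite programs}
A \emph{correlation matrix} is a positive semidefinite matrix with unit diagonal. We have $\vartheta(\overline G)=1+1/c$, where $c$ is the largest number such that some correlation matrix $X$ has $X_{uv}=-c$ on every edge~\cite{kms}. Requiring only $X_{uv}\le-c$ gives the vector chromatic number. Requiring only that $X_{uv}$ average to $-c$ over the edges gives $\hat\vartheta(\overline G)$.

Put $q=k-1$. Identify the groups with the unit vectors pointing to the corners of a regular simplex in $\R^q$, and let $x_u$ be the vector of the group $\sigma_u$. The \emph{overlap} of $X$ with $\sigma$ is
\begin{equation}\label{eq:ov}
\ov(X)=\frac1{n^2}\sum_{u,v}X_{uv}\;x_u\cdot x_v\ \ge0\,.
\end{equation}

\subsection{The block model and its local limit}
Condition on $\sigma$ and on the number of edges between each pair of groups. By Stirling's formula these numbers are w.h.p.\ within $o(n)$ of their symmetric values. Then $G$ is a uniformly random pairing of the $dn$ half-edges with these counts, conditioned to be simple. Simplicity has probability bounded away from zero, so we may prove high-probability statements for the pairing. The usual first and second moment computations~\cite{wormald} give the following.
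\begin{itemize}
\item[(P1)] For each $R$, the empirical distribution of colored balls of radius $R$ converges in probability to that of the \emph{broadcast tree}. This is the $d$-regular tree colored by the stationary Markov chain $T$ that keeps its color with probability $\tau/k$ and otherwise moves to a uniformly random other color. On centered functions, $T$ acts as multiplication by $\rho$.
\item[(P2)] For each $L$, w.h.p.\ no connected subgraph on at most $L$ vertices has more edges than vertices.
\item[(P3)] For some $\alpha>0$, w.h.p.\ every set $U$ of at most $\alpha n$ vertices spans at most $1.1|U|$ edges.
\end{itemize}

The next definitions apply both to $G$, where $\E$ averages over the vertex $u$, and to the broadcast tree, where $u$ is the root. For functions on vertices and on directed edges respectively, set
\[
\ip fg=\E f(u)g(u)\,,\qquad \ip F{F'}=\E\sum_{v\sim u}F(u,v)F'(u,v)\,.
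\]
Let $(Sf)(u,v)=f(u)$ and $(QF)(u,v)=F(v,u)$, so that the adjacency operator is $A=S^*QS$. For $n\times n$ matrices, $\ip XA$ denotes the usual trace inner product.

Define \emph{types} by letting $\ty_0(u)=\sigma_u$, and letting $\ty_{j+1}(u)$ consist of $\ty_j(u)$ together with the multiset of the $\ty_j(v)$ for $v\sim u$. On the tree, $\ty_j(u)$ is the isomorphism class of the colored ball $B_j(u)$. Let
\begin{itemize}
\item $\cV_j$ be the space of functions of $\ty_j(u)$,
\item $\cE_j$ be the space of edge functions of $(\ty_j(u),\ty_j(v))$, and
\item $\cU_j$ be the space of edge functions of $(\ty_j(u),\ty_{j-1}(v))$, with $\cU_0=S\cV_0$.
\end{itemize}
Then
\begin{equation}\label{eq:nest}
S\cV_j\subset\cU_j\subset\cE_j\subset\cU_{j+1}\qquad\text{and}\qquad S^*\cU_j\subset\cV_j\,.
\end{equation}
We write $f_{\le j}=\Pi_jf$ for the projection onto $\cV_j$. We call $f_j=f_{\le j}-f_{\le j-1}$ the \emph{level-$j$} part of $f$, with $f_0=f_{\le0}$. A function of types can be evaluated on either $G$ or the tree.

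\subsection{Upper and lower bounds}
Our lower bounds come from weighted operators $H=S^*wQS+\Lambda$, where $w\in\cE_R$ is a symmetric edge weight and $\Lambda\in\cV_R$ is a diagonal term. Call $H$ \emph{admissible} with parameter $r$ if, for some constant $w_0\ge0$,
\begin{equation}\label{eq:adm}
w_0\le|w|<r\qquad\text{and}\qquad \Lambda_u\ge r+\frac1r\Big(\sum_{v\sim u}w_{uv}^2-w_0^2\Big)\,.
\end{equation}
To such an $H$ we associate a quadratic form on the finite-dimensional space $\cV_R$, computed on the tree:
\begin{equation}\label{eq:Q}
\cQ(f)=\ip f{Hf}+\min_{h\in\cE_R\ominus\,\cU_R}\Big(2\ip h{wQSf}+\ip h{(r+wQ)h}\Big)\,.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $H$ be admissible and $\eps>0$. W.h.p., every $f\in[-1,1]^n$ satisfies $\frac1nf^\top Hf\ge\cQ(f_{\le R})-\eps$, and every correlation matrix $X$ satisfies
\[
\tfrac1n\ip XH\ge\E_{f\sim N(0,X)}\,\cQ(f_{\le R})-\eps\,.
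\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The Kesten-Stigum threshold appears already for constant weights.

\begin{corollary}\label{cor:const}
Let $r=\sqrt{d-1}$. W.h.p., every correlation matrix satisfies
\begin{equation}\label{eq:const}
\tfrac1n\ip XA\ge-2r+q(d-2)\,\frac{1+r\rho}{r-\rho}\,\ov(X)-o(1)\,.
\end{equation}
Moreover, w.h.p.\ the second largest eigenvalue of $A$ is at most $(1-\omega)d$, where $\omega=1/5000$.
\end{corollary}

\begin{proof}
Take $R=0$, $w=\pm1$, $w_0=1$ and $\Lambda=2r$. With $F=Sf+h$, the expression in~\eqref{eq:Q} equals $\ip F{(r\pm Q)F}-r(d-2)\|f\|^2$. Since $(r\pm Q)^{-1}=(r\mp Q)/(d-2)$, for any $\phi\in\cV_0$ we have
\[
\ip F{(r\pm Q)F}\ge2\ip F{S\phi}-\ip{S\phi}{(r\pm Q)^{-1}S\phi}
=2d\ip f\phi-\frac d{d-2}\ip\phi{(r\mp T)\phi}\,.
\]
Choosing $\phi=(d-2)(r\mp T)^{-1}f$ gives
\[
\cQ(f)\ge(d-2)\,\ip f{(1\pm rT)(r\mp T)^{-1}f}\,.
\]
With the upper signs, the constant part of $f$ contributes a nonnegative amount. For $f\sim N(0,X)$, the centered part of $f_0$ has expected squared norm $q\ov(X)+o(1)$. This proves~\eqref{eq:const}.

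With the lower signs, $\cQ$ is nonnegative on centered functions. Apply Theorem~\ref{thm:lower} to $f=1_U-|U|/n$. If $|U|\le n/2$, we find that at least $(d-2r)|U|/2-o(n)$ edges leave $U$, and $d-2r\ge d/20$. Using (P3) for small sets, at least $d|U|/50$ edges leave every such $U$. Cheeger's inequality gives the eigenvalue bound.
\end{proof}

For upper bounds we start from any $Z\succeq0$ with $Z_{uu}<1$, and try to complete it to a correlation matrix equal to $-c$ on the edges. Once normalized, the missing part must have edge correlations $-c_{uv}$, where
\begin{equation}\label{eq:load}
c_{uv}=\frac{c+Z_{uv}}{\sqrt{(1-Z_{uu})(1-Z_{vv})}}\,.
\qquad\text{We call}\quad
\ell_u=-1+\sum_{v\sim u}\frac{1-\sqrt{1-c_{uv}^2}}2
\end{equation}
the \emph{excess load} at $u$. It vanishes when every $c_{uv}$ equals $c_0=2\sqrt{d-1}/d$. The next theorem, proved in Appendix~\ref{app:upper}, says that to first order only its average matters.

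\begin{theorem}\label{thm:upper}
Fix $c\in(0,1)$ and $\eps_0>0$. Suppose that w.h.p.\ there is a $Z$ as above with
\[
d^{-1/2}\le c_{uv}\le1\,,\qquad\max_u|\ell_u|\le\frac\omega{16}\,,\qquad
\frac1n\sum_u\Big(\ell_u+\frac8\omega\,\ell_u^2\Big)\le-\eps_0\,.
\]
Then w.h.p.\ $\hat\vartheta(\overline G)\le1+1/c+o(1)$ and $\vartheta(\overline G)\le1+\max\{1/c,\sec(\pi/\gamma)\}+o(1)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $r=\sqrt{d-1}$. If $d\le d_\KS$ then $1+r\rho\ge0$, so~\eqref{eq:const} and the shortest odd cycle give the lower bounds in (a). For the upper bounds, apply Theorem~\ref{thm:upper} with $Z=0$ and $c$ slightly below $c_0$.

Now let $d>d_\KS$. We first find an outlier by the argument of~\cite{bmr}. Let $p_t$ be the polynomial for which $p_t(A)$ counts non-backtracking walks of length $t$. In terms of Chebyshev polynomials, $p_t(2rz)=r^t(U_t(z)-U_{t-2}(z)/r^2)$, so $p_t\ge-2(t+1)r^t$ on $[-2r,\infty)$. On the tree, a centered unit vector $\phi\in\cV_0$ has
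\[
\ip\phi{p_t(A)\phi}=d(d-1)^{t-1}\rho^t\,.
\]
Since $r|\rho|>1$, this is less than $-2(t+1)r^t$ for large odd $t$. So the spectral measure of $\phi$ charges $(-\infty,-2r)$. By polynomial approximation, some $\psi=p(A)\phi$ satisfies
\[
\ip\psi{(A+2r)\psi}=-2d\kappa\qquad\text{with }\kappa>0\,.
\]

The function $\psi$ is a bounded function of types. Evaluate it on $G$, and take $Z=\beta\psi\psi^\top$ and $c=c_0+\beta\kappa$ for a small constant $\beta>0$. Then
\[
c_{uv}=c_0+\beta\Big(\kappa+\psi_u\psi_v+\frac rd(\psi_u^2+\psi_v^2)\Big)+O(\beta^2)\,.
\]
By (P1), the term in parentheses has average $-\kappa+o(1)$ over the edges. Hence $\ell_u=O(\beta)$ uniformly, and the average of $\ell_u$ is $-\Omega(\beta)$. For small $\beta$, Theorem~\ref{thm:upper} applies and gives the two bounds in (b). The claim about overlap follows from~\eqref{eq:const}, in which the coefficient of $\ov(X)$ is now negative.
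\end{proof}

\section{Constructing a Pseudoexpectation from the Planted Coloring}\label{sec:primal}

This section and the next prove Theorem~\ref{thm:formula}. From now on $\tau=0$, so $\rho=-1/q$, and we write $\lambda_k=\sqrt d/q$. All computations take place on the broadcast tree and pass to $G$ by (P1). Asymptotic notation refers to $k\to\infty$, with $\lambda$ and all depths fixed.

An event is \emph{negligible} if its probability decays faster than every power of $k$. A random quantity is $\tO(k^\alpha)$ if, for each $\eps>0$, its norm exceeds $k^{\alpha+\eps}$ only on a negligible event. We use this notation only for quantities bounded by a power of $k$, so the same estimates hold in every $L^p$.

We will use the symmetry among the colors through Schur's lemma. If an $\R^q$-valued function $\Phi$ is equivariant under permutations of the colors, then
\begin{equation}\label{eq:schur}
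\E\,\Phi\Phi^\top=\frac{\|\Phi\|^2}q\,I\,,\qquad\text{and hence}\qquad|\E f\Phi|\le\frac{\|f\|\,\|\Phi\|}{\sqrt q}\quad\text{for all }f\,.
\end{equation}

Set $y^0_u=x_u$, and for $a\ge1$ set
\[
y^a_u=d^{-a/2}\sum_{v:\ \mathrm{dist}(u,v)=a}(x_v-\rho x_{v^-})\,,
\]
where $v^-$ is the neighbor of $v$ closest to $u$. The function $y^a$ is centered and has level $a$. On these functions, $A/\sqrt d$ acts approximately as the symmetric tridiagonal matrix $J$, indexed by $0,1,2,\ldots$, whose nonzero entries are
\[
J_{00}=-\lambda_k\,,\qquad J_{a,a+1}=J_{a+1,a}=1\,.
\]
Let $\Gamma^a_u=\sum_{v\sim u}y^a_v(y^a_v)^\top$. For a symmetric matrix $M$ of fixed size with bounded entries, let $M[u,v]=\sum_{a,b}M_{ab}\,y^a_u\cdot y^b_v$.

\begin{lemma}\label{lem:y}
Let $u\sim v$.
\begin{enumerate}
\item[(i)] $\|y^a\|\le1$ and $\|y^a\|=1-o(1)$. For $a\ge1$, $\E[y_u^a(y_u^a)^\top\mid B_{a-1}(u)]\preceq(2/k)I$.
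\item[(ii)] $y^a_u=\tO(1)$, \ $y^a_u\cdot y^b_v=\tO(k^{-1/2})$, and $\Gamma^a_u=\tO(k)$ in operator norm.
\item[(iii)] $Ay^a=\sqrt d\,\sum_bJ_{ab}\,y^b+\tO(1)$.
\item[(iv)] $\E\,M[u,v]^2=(\|M\|_F^2-M_{00}^2+o(1))/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $B_{a-1}(u)$, the terms $x_v-\rho x_{v^-}$ in $y_u^a$ are independent and centered. Each has squared length $1-\rho^2$ and covariance
\begin{equation}\label{eq:cov}
\frac k{q^2}\big(I-x_{v^-}x_{v^-}^\top\big)\,.
\end{equation}
This gives (i). For $a\ge1$, Bernstein's inequality gives $e\cdot y^a_u=\tO(k^{-1/2})$ for each fixed unit vector $e$. Summing over coordinates gives $y^a_u=\tO(1)$.

For $a\ge1$, write $y^a_u=d^{-1/2}\sum_{v\sim u}\zeta^a_{uv}$, where $\zeta^a_{uv}$ collects the terms in the branch through $v$. Let $y^a_{u\setminus v}=y^a_u-d^{-1/2}\zeta^a_{uv}$ and $y^0_{u\setminus v}=x_u$. These \emph{cavity vectors} obey the bounds just proved. Since $\zeta^1_{uv}=x_v-\rho x_u$ and $\zeta^a_{uv}=y^{a-1}_{v\setminus u}$ for $a\ge2$, we get
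\begin{equation}\label{eq:cavity}
y^a_{u\setminus v}=y^a_u+\tO(1/k)\qquad\text{and}\qquad\zeta^a_{uv}=y^{a-1}_v+\tO(1/k)\,.
\end{equation}

Given $\sigma_u$ and $\sigma_v$, the cavity vectors on the two sides of the edge $uv$ are independent. Together with $x_u\cdot x_v=\rho$, this bounds $y^a_u\cdot y^b_v$. Given $\sigma_u$, the vectors $y^a_{v\setminus u}$ for $v\sim u$ are independent, have length $\tO(1)$, and have second moment matrices of norm $O(1/k)$. So the matrix Chernoff inequality~\cite{tropp} bounds $\Gamma^a_u$, which proves (ii).

For (iii), we have $Ay^0=\sqrt d\,y^1+d\rho\,y^0$. For $a\ge1$ we have $(Ay^a)_u=\sqrt d\,y^{a+1}_u+d^{-1/2}\sum_v\zeta^a_{vu}$, and we apply~\eqref{eq:cavity}.

In (iv) we may replace all vectors by cavity vectors. Terms with different $(a,b)$ are then orthogonal, and
\[
\E(y^a_{u\setminus v}\cdot y^b_{v\setminus u})^2=\E\tr(\Sigma^a_u\Sigma^b_v)\,,
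\]
where $\Sigma^a_u$ is the second moment matrix of $y^a_{u\setminus v}$ given $\sigma_u$. We have $\Sigma^0_u=x_ux_u^\top$. By~\eqref{eq:cov}, up to $O(k^{-2})$ in operator norm, $\Sigma^1_u=(I-x_ux_u^\top)/k$ and $\Sigma^a_u=I/k$ for $a\ge2$. So the trace is $1/k+O(k^{-2})$, except that it is $\rho^2$ when $a=b=0$.
\end{proof}

We need to discard the rare vertices where these estimates fail. Fix $m\ge1$ and put $K=k^{1/100}$. Call $v$ \emph{$j$-tame} if $\E[\,\|\Gamma^a_v\|\mid B_j(v)]\le Kk$ for all $a\le m$. Let $\cB$ be the event that, for some neighbor $v$ of $u$, either $v$ fails to be $j$-tame for some $j$, or one of the inequalities
\[
|y^a_u|,\ |y^a_v|\le K\,,\qquad|y^a_u\cdot y^b_v|\le K/\sqrt k\,,\qquad|\zeta^a_{uv}-y^{a-1}_v|\le K/k
\]
fails for some indices at most $m$. Let $\chi_u$ be the indicator that
\[
\Pr[\cB\mid B_j(u)]\le k^{-10}\qquad\text{for all }j\,.
\]
The event $\cB$ is determined by $B_{m+2}(u)$, so $\chi\in\cV_{m+2}$ and $\chi$ vanishes on $\cB$. By Lemma~\ref{lem:y} and Markov's inequality, both $\cB$ and $\{\chi=0\}$ are negligible. Also, $\chi$ is invariant under permutations of the colors.

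\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:formula}]
The planted coloring gives $\vartheta(\overline G)\le k$, and Theorem~\ref{thm:threshold} gives $\vartheta(\overline G)\le\vartheta_d+\eps$. This leaves the case $1<\lambda\le2$. For constants $\psi\in\R^{m+1}$, $\beta>0$ and $\kappa$, take
\[
\Psi_u=\sum_{a=0}^m\psi_ay^a_u\,,\qquad Z_{uv}=\frac\beta k\,\chi_u\chi_v\,\Psi_u\cdot\Psi_v\,,\qquad c=\frac2{\sqrt d}\Big(1+\frac\kappa k\Big)\,.
\]
Because of the factors $\chi$, we have $c_{uv}=(2+o(1))/\sqrt d$ and $\ell_u=o(1)$ uniformly. Expanding~\eqref{eq:load}, with $Z_{uu}=\tO(1/k)$ and $Z_{uv}=\tO(k^{-3/2})$ on edges, gives
\[
\ell_u=\frac{2\kappa}k+\frac1d\sum_{v\sim u}(Z_{uu}+Z_{vv})+\frac1{\sqrt d}\sum_{v\sim u}Z_{uv}+\frac14\sum_{v\sim u}Z_{uv}^2+\tO(k^{-3/2})\,.
\]
By Lemma~\ref{lem:y}(ii) and (iii), each term is $\tO(1/k)$, so $\E\ell_u^2=o(1/k)$. Let $P=-\psi^\top(J+2)\psi$ and $N=|\psi|^4-\psi_0^4$. By Lemma~\ref{lem:y}(i), (iii) and (iv),
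\[
k\,\E\ell_u=2\kappa-\beta P+\tfrac14\lambda^2\beta^2N+o(1)\,.
\]
Replace $P$ by its limit as $k\to\infty$, and suppose that it is positive. With $\beta=2P/(\lambda^2N)$, Theorem~\ref{thm:upper} applies for large $k$ whenever $2\kappa<P^2/(\lambda^2N)$. Since $1+1/c=\vartheta_d-\lambda\kappa/2+o(1)$, w.h.p.
\[
\vartheta(\overline G)\le\vartheta_d-\frac{P^2}{4\lambda N}+\eps\,.
\]

Now take $\psi_a=(-s)^a$ with $0<s<1$. As $m\to\infty$,
\[
P\to\lambda-\frac2{1+s}\qquad\text{and}\qquad\frac{P^2}N\to\frac{(1-s)^2\,(\lambda(1+s)-2)^2}{s^2(2-s^2)}\,.
\]
If $\lambda=2-2s^2+s^3$, then $\lambda(1+s)-2=s(1-s)(2-s^2)>0$, and the last expression equals $4\lambda\Delta(\lambda)$. If $\lambda=2$, it tends to $2=4\lambda\Delta(\lambda)$ as $s\to0$.
\end{proof}

The choice $s=1/\lambda$ instead minimizes the Rayleigh quotient of $J$, and shows that $A$ has an eigenvalue below $-(\lambda+1/\lambda-o(1))\sqrt d$. The best vector coloring does not use this outlier. It uses a smaller $s$, leaning further toward the planted coloring, because the term $x_u\cdot x_v$ is the same on every edge and so creates no fluctuations to cancel.

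\section{Constructing a Dual Solution by Reweighting the Edges}\label{sec:dual}

We apply Theorem~\ref{thm:lower} with $r=\sqrt d$, $w_0=0$, and weights $w$ uniformly close to $1$. Suppose that $\cQ\ge0$, and that $X$ is a correlation matrix with $X_{uv}\le-c$ on the edges. Then $\E\Lambda-c\,d\,\E w$ is nonnegative up to an error that vanishes as $n\to\infty$. So, up to such an error, both $\vartheta(\overline G)$ and the vector chromatic number are at least
\begin{equation}\label{eq:ratio}
1+\frac{d\,\E w}{\E\Lambda}\,.
\end{equation}
The smallest admissible diagonal is $\Lambda_u=\sqrt d+d^{-1/2}\sum_vw_{uv}^2$. With this choice, if $\E(w-1)^2=O(1/k)$, then~\eqref{eq:ratio} equals
\begin{equation}\label{eq:cost}
1+\frac{\sqrt d\;\E w}{2\,\E w+\E(w-1)^2}=\vartheta_d-\frac{\lambda k}4\,\E(w-1)^2+o(1)\,.
\end{equation}
Our task is therefore to make $\cQ$ nonnegative using weights as close to constant as possible. We perturb them by
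\[
\eta_{uv}=\chi_u\chi_v\,M[u,v]\,,
\]
where $M$ is indexed by $0,\ldots,m$ and $M_{00}=0$. We will show that this has the effect of adding $\lambda M$ to $J$.

We begin by describing how $A$ acts on levels. Let $\Phi$ be a scalar or vector function of level $j$, centered if $j=0$. For $v\sim u$ put $\bar\Phi_{uv}=\E[\Phi(v)\mid B_j(u)]$. Then
\begin{equation}\label{eq:bar}
\E|\bar\Phi_{uv}|^2=O(1/d)\,\|\Phi\|^2\,.
\end{equation}
For $j=0$ this holds because $\bar\Phi_{uv}=\rho\Phi(u)$. For $j\ge1$, the Markov property shows that $\bar\Phi_{uv}$ is the conditional expectation of $\Phi(v)$ given $B_{j-1}(u)\cup B_{j-1}(v)$. As $u$ ranges over the neighbors of $v$, these are independent and centered given $B_{j-1}(v)$. So Bessel's inequality gives~\eqref{eq:bar} with constant $1$.

For $\Phi$ of level $j$, define
\[
(C\Phi)(u)=\big((1-\Pi_j)A\Phi\big)(u)=\sum_{v\sim u}\xi_v\,,\qquad\text{where}\quad\xi_v=\Phi(v)-\bar\Phi_{uv}\,.
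\]
The $\xi_v$ are independent and centered given $B_j(u)$. So $C$ raises the level by one, annihilates constants, and has norm at most $\sqrt d$. Since $A$ is self-adjoint and maps $\cV_j$ into $\cV_{j+1}$,
\begin{equation}\label{eq:levels}
A=d\,T\Pi_0+C+C^*+D\,,
\end{equation}
where $D$ preserves each level $j\ge1$ and vanishes on level $0$. The values of level-$j$ functions at $u$ and at $v$ are independent given $B_{j-1}(u)\cup B_{j-1}(v)$, so~\eqref{eq:bar} gives $\|D\|\le1$. In particular,
\begin{equation}\label{eq:mixing}
\|A\Phi-d\,\E\Phi\|=O(k)\,\|\Phi\|\,.
\end{equation}
The next lemma says that taking an inner product with $y^a$ nearly annihilates the range of $C$.

\begin{lemma}\label{lem:key}
Fix $R$ and $a\le m$. For every $\R^q$-valued $\Phi$ with coordinates in $\cV_R$, there is a constant $\kappa$ with $|\kappa|\le\sqrt d\,\|\Phi\|$ such that
\[
\|\chi\,(y^a\cdot C\Phi-\kappa)\|=O(K\sqrt k)\,\|\Phi\|\,.
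\]
If $a=0$, we can take $\kappa=0$.
\end{lemma}

\begin{proof}
We may assume that $\Phi$ is centered and has a single level $j$. The constant $\kappa$ will be needed only when $a=j+1$.

\emph{Case $a\ge j+2$.} Here $C\Phi$ is determined by $B_{a-1}(u)$. So Lemma~\ref{lem:y}(i) gives $\|y^a\cdot C\Phi\|^2\le(2d/k)\|\Phi\|^2$.

\emph{Case $a\le j$.} Write $\Phi=\Phi'+\Phi''$, where $\Phi'$ is the restriction of $\Phi$ to $j$-tame vertices. Both parts have coordinates in $\cV_j$. By independence given $B_j(u)$, and then exchanging $u$ and $v$,
\[
\|y^a\cdot(1-\Pi_j)A\Phi'\|^2\le\E\sum_{v\sim u}(y^a_u\cdot\Phi'(v))^2=\E\,\Phi'^\top\Gamma^a\Phi'\le Kk\|\Phi\|^2\,.
\]
The function $A\Phi''$ is supported on $\cB$. Hence $\chi A\Phi''=0$, and the conditional Cauchy-Schwarz inequality gives $\|\chi\Pi_jA\Phi''\|\le k^{-5}d\|\Phi\|$. This suffices because $\chi|y^a|\le K$.

\emph{Case $a=j+1$.} Here $y^a\cdot C\Phi=d^{-1/2}\sum_{v,v'}\zeta^a_{uv'}\cdot\xi_v$. Given $B_j(u)$, the pairs $(\zeta^a_{uv},\xi_v)$ are independent and centered, and $\zeta^a_{uv}$ has covariance at most $(2/k)I$. So the terms with $v\ne v'$ have total second moment at most
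\[
\frac2d\sum_{v\ne v'}\E(\zeta^a_{uv'}\cdot\xi_v)^2\le\frac{4d}k\|\Phi\|^2\,.
\]
For the terms with $v=v'$, let $\phi=(y^j\cdot\Phi)\,1\{|y^j|\le K\}$. By~\eqref{eq:bar} and the definition of $\cB$, the function $\chi_u(\zeta^a_{uv}\cdot\xi_v-\phi(v))$ has $L^2$ norm $O(K/k)\|\Phi\|$ for each $v$. So where $\chi=1$, these terms sum to $d^{-1/2}A\phi$ up to an error of norm $O(K)\|\Phi\|$. By~\eqref{eq:mixing}, $d^{-1/2}A\phi$ is within $O(K)\|\Phi\|$ of the constant $\kappa=\sqrt d\;\E\phi$. Finally, $|\E\phi|\le\|y^j\|\|\Phi\|\le\|\Phi\|$.
\end{proof}

Fix $R\ge m+3$. Each $f\in\cV_R$ has an orthogonal decomposition
\[
f=\E f+\sqrt q\,\sum_{a=0}^R\hat f_a\cdot y^a+f'\,,
\]
where $\hat f_a\in\R^q$ and $f'$ is orthogonal to the constants and to all coordinates of the $y^a$. By~\eqref{eq:schur}, the $a$th term of the sum has norm $(1-o(1))|\hat f_a|$. The next lemma allows for a second perturbation $\eta'$, which we will need only when $\lambda\ge2$.

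\begin{lemma}\label{lem:form}
Let $w=1+\eta+\eta'$, where $\eta'\in\cE_{R-1}$ is symmetric, uniformly $o(1)$, and satisfies $\ip f{S^*\eta'QSf}=o(k)\|f\|^2$ on $\cV_R$. Then for any admissible $\Lambda$ and all $f\in\cV_R$,
\[
d^{-1/2}\cQ(f)\ge\cJ_M(\hat f)+(\E f)^2+R^{-2}\|f'\|^2-o(1)\|f\|^2\,,
\]
where
\[
\cJ_M(\hat f)=(1-\lambda)|\hat f_0|^2+\sum_{a<R}|\hat f_a+\hat f_{a+1}|^2+\lambda\sum_{a,b}M_{ab}\,\hat f_a\cdot\hat f_b\,.
\]
\end{lemma}

\begin{proof}
We have $w=1+o(1)$ and $\Lambda\ge(2-o(1))\sqrt d$ uniformly. Since $wQSf_{\le R-1}\in\cU_R$, the minimum in~\eqref{eq:Q} is at least $-\|wQSf_R\|^2/(r-\max w)$. Therefore
\begin{equation}\label{eq:Qsplit}
\cQ(f)\ge\ip f{Af}+\sqrt d\,\big(2\|f\|^2-\|f_R\|^2\big)+\ip f{S^*\eta QSf}-o(k)\|f\|^2\,.
\end{equation}

By Lemma~\ref{lem:y}(iii) and~\eqref{eq:schur},
\[
\ip f{Af}=d(\E f)^2+\sqrt d\sum_{a,b}J_{ab}\,\hat f_a\cdot\hat f_b+\ip{f'}{Af'}+o(k)\|f\|^2\,.
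\]
Let $n_a=\|f'_a\|$, so that $n_0=0$. By~\eqref{eq:levels}, $\ip{f'}{Af'}\ge-2\sqrt d\sum_an_an_{a+1}-\|f'\|^2$. Also
\[
2\sum_{a\le R}n_a^2-2\sum_{a<R}n_an_{a+1}-n_R^2=\sum_{a<R}(n_{a+1}-n_a)^2\ge R^{-2}\|f'\|^2\,.
\]
So the first two terms on the right of~\eqref{eq:Qsplit} sum to at least
\[
d(\E f)^2+\sqrt d\,\big(\cJ_0(\hat f)+R^{-2}\|f'\|^2\big)-o(k)\|f\|^2\,.
\]

With $g=\chi f$, the third term is $\sum_{a,b}M_{ab}\ip{gy^a}{A(gy^b)}$, and $\|gy^a\|\le K\|f\|$. We expand $A$ using~\eqref{eq:levels}. By Lemma~\ref{lem:key}, the operators $C$, $C^*$ and $D$ together contribute
\[
O(K^2\sqrt k)\|f\|^2+O(K\sqrt d)\,|\E g|\,\|f\|\,.
\]
The operator $dT\Pi_0$ contributes $d\;\E[gy^a]\cdot\E[gy^b]$, with an error of at most $d|\rho|\,\|\Pi_0(gy^a)\|\,\|\Pi_0(gy^b)\|$. Both of these norms are at most $\|f\|$. Since $(a,b)\ne(0,0)$, one of them is at most $\sqrt{2/k}\,\|f\|$ by Lemma~\ref{lem:y}(i). So the error is $O(\sqrt k)\|f\|^2$.

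As $\{\chi=0\}$ is negligible, Cauchy-Schwarz lets us replace $g$ by $f$ in $\E g$ and $\E[gy^a]$. Finally, $\E[fy^a]=(1-o(1))\hat f_a/\sqrt q$ and $d/q=\lambda_k\sqrt d$. Thus
\[
\ip f{S^*\eta QSf}\ge\sqrt d\;\lambda\sum_{a,b}M_{ab}\,\hat f_a\cdot\hat f_b-\frac d2(\E f)^2-o(k)\|f\|^2\,,
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:formula} for $\lambda<2$]
Choose $s\in(0,1)$ with $\lambda<2-2s^2+s^3$, and let $\psi_a=(-s)^a$ for $a\le m$. Take $\eta'=0$ and
\[
\lambda M=\nu\,(\psi\psi^\top-e_0e_0^\top)\,,\qquad\text{where}\quad\nu=\frac{(1-s)^2(1-s^2)}s\,.
\]
Writing $\phi_a=(-1)^a\hat f_a$, we have
\[
\cJ_M(\hat f)=\sum_{a<R}|\phi_{a+1}-\phi_a|^2+\nu\Big|\sum_{a\le m}s^a\phi_a\Big|^2-(\lambda-1+\nu)|\phi_0|^2\,.
\]
Let $t_a=\sum_{b=a}^ms^b$. Summation by parts gives $t_0\phi_0=\sum_{a\le m}s^a\phi_a-\sum_{a=1}^mt_a(\phi_a-\phi_{a-1})$. So by Cauchy-Schwarz, the two nonnegative terms of $\cJ_M$ sum to at least $|\phi_0|^2$ times
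\[
\frac{t_0^2}{1/\nu+\sum_{a=1}^mt_a^2}\ \xrightarrow[m\to\infty]{}\ \frac1s-1\,.
\]
This limit exceeds $\lambda-1+\nu$, because $1/s-\nu=2-2s^2+s^3>\lambda$. Hence for a large fixed $m$ the form $\cJ_M$ is positive definite, with least eigenvalue independent of $k$. By Lemma~\ref{lem:form}, $\cQ\ge0$ for large $k$.

By~\eqref{eq:cost} and Lemma~\ref{lem:y}(iv), we obtain the lower bound $\vartheta_d-\lambda\|M\|_F^2/4-o(1)$. Here
\[
\lambda^2\|M\|_F^2=\nu^2(|\psi|^4-1)\le\nu^2\big((1-s^2)^{-2}-1\big)=(1-s)^4(2-s^2)\,.
\]
Now let $s$ increase to the root in~\eqref{eq:Delta}, or to $1$ if $\lambda\le1$.
\end{proof}

When $\lambda\ge2$, the planted coloring is itself at or beyond the edge of the spectrum, and the error term in Lemma~\ref{lem:form} is too large in that direction. We handle this by making $x$ a very accurate eigenvector of $H$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:formula} for $\lambda\ge2$]
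Take $m=1$ and $R=5$, and let $M$ have zero diagonal and $M_{01}=M_{10}=-1/\lambda_k$. Each color other than $\sigma_u$ appears on $d/q+\tO(\sqrt k)$ neighbors of $u$, so
\begin{equation}\label{eq:Gamma0}
\Gamma^0_u=\frac dq\,(I-x_ux_u^\top)+\tO(\sqrt k)\,.
\end{equation}
Let $z_u$ be the component of $\sum_v(1+\eta_{uv})x_v$ orthogonal to $x_u$. Off a negligible event, this sum is
\[
d\rho\,x_u+\Big(\sqrt d\,I-\frac1{\lambda_k}\Gamma^0_u\Big)y^1_u-\frac1{\lambda_k}\sum_{v\sim u}(x_u\cdot y^1_v)\,x_v\,.
\]
The second term is $\tO(\sqrt k)$ by~\eqref{eq:Gamma0}, since $y^1_u\perp x_u$. In the third, $x_u\cdot y^1_v=x_u\cdot y^1_{v\setminus u}+(1-\rho^2)/\sqrt d$. Given $B_1(u)$, the variables $x_u\cdot y^1_{v\setminus u}$ are independent, centered and $\tO(k^{-1/2})$, and we have $Ax=\tO(k)$. So the third term is $\tO(\sqrt k)$ too, and $z=\tO(\sqrt k)$.

To cancel this residual, let $\tilde z=\chi\,z\,1\{|z|\le K\sqrt k\}$ and
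\[
\eta'_{uv}=-\frac qd\,(\tilde z_u\cdot x_v+x_u\cdot\tilde z_v)\,.
\]
Then $\eta'\in\cE_4$ and $|\eta'|=O(K/\sqrt k)$, and~\eqref{eq:Gamma0} gives $\E\eta'^2=O(K^2/k^2)$. By~\eqref{eq:mixing} and~\eqref{eq:schur},
\[
\ip f{S^*\eta'QSf}=-\frac{2q}d\ip{f\tilde z}{A(fx)}=O(K\sqrt k)\|f\|^2\,.
\]
So Lemma~\ref{lem:form} applies to $w=1+\eta+\eta'$. Let $\Lambda$ be the smallest admissible diagonal, plus the least nonnegative constant that makes
\[
\mu:=\E\Lambda-\frac dq\,\E w\ \ge\ \eps\,.
\]
We claim that
\begin{equation}\label{eq:residual}
\|Hx-\mu x\|=O(K^2)\,.
\end{equation}

The component of $(Hx)_u$ along $x_u$ is $\Lambda_u+\rho\sum_vw_{uv}$, whose mean is $\mu$. Its fluctuations are $O(K^2)$ in $L^2$. Indeed, $\sum_v\eta_{uv}=\tO(k)$ by Lemma~\ref{lem:y}(iii), while $\sum_v\eta'_{uv}$ and $\sum_v(w_{uv}-1)^2$ are $O(K^2k)$ in $L^2$, and all three sums appear with coefficients $O(1/k)$.

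The component of $(Hx)_u$ orthogonal to $x_u$ is the orthogonal component of
\[
z_u-\frac qd\,\Gamma^0_u\tilde z_u-\frac qd\sum_{v\sim u}(x_u\cdot\tilde z_v)\,x_v\,.
\]
The first two terms cancel up to $\tO(1)$ by~\eqref{eq:Gamma0}. The $i$th coordinate of the final sum is $x\cdot A(x^{(i)}\tilde z)$. We may multiply it by $\chi$ at negligible cost, and then expand $A$ by~\eqref{eq:levels}.
\begin{itemize}
\item The term $dT\Pi_0$ vanishes. This is because $\E[\tilde z_u\mid\sigma_u]$ is orthogonal to $x_u$ and is fixed by all permutations of the other colors, and hence is zero.
\item For $C$, Lemma~\ref{lem:key} with $a=0$ gives $\sum_i\|\chi\,x\cdot C(x^{(i)}\tilde z)\|^2=O(K^2k)\|\tilde z\|^2$.
\item For $C^*$, the adjoint of the same estimate gives
\[
\sum_i\|C^*(x^{(i)}\tilde z)\|^2=\sum_i\|C^*(\tilde z^{(i)}x)\|^2=O(K^2k)\|\tilde z\|^2\,.
\]
\item The term $D$ contributes at most $\|\tilde z\|^2$.
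\end{itemize}
So the final sum has norm $O(K^2k)$. Multiplying by $q/d$ proves~\eqref{eq:residual}.

Now write $f=\phi+g$ with $\phi=\sqrt q\,\hat f_0\cdot x$. Since $wQS\phi\in\cU_R$,
\[
\cQ(f)=\ip\phi{H\phi}+2\ip g{H\phi}+\cQ(g)\,.
\]
Schur's lemma gives $\ip\phi{H\phi}=\mu\|\phi\|^2$, and with~\eqref{eq:residual} it gives $\|H\phi-\mu\phi\|=O(K^2)\|\phi\|$. The form $\cJ_M$ is positive definite on the subspace $\hat f_0=0$, so Lemma~\ref{lem:form} gives $\cQ(g)=\Omega(k)\|g\|^2$. Since $K^4=o(k)$, for large $k$ we have
\[
\cQ(f)\ge\eps\|\phi\|^2-O(K^2)\|\phi\|\|g\|+\Omega(k)\|g\|^2\ge0\,.
\]

If the constant added to $\Lambda$ is positive, then $\mu=\eps$ and~\eqref{eq:ratio} equals $k-O(\eps)$. If it is zero, then by~\eqref{eq:cost} and Lemma~\ref{lem:y}(iv), the bound~\eqref{eq:ratio} equals $\vartheta_d-1/(2\lambda)+o(1)$, which is at least $\vartheta_d-1/4-o(1)$. This completes the proof of Theorem~\ref{thm:formula}.
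\end{proof}

Two finer questions remain open. We have not determined the value of $\vartheta$ above $d_\KS$ for a fixed $k$. And beyond $d=4k^2-6k$ we prove that $\vartheta(\overline G)=k-o_k(1)$, but not that it equals $k$ exactly.

\begin{thebibliography}{99}
\bibitem{austin} T. Austin. Annealed almost periodic entropy. Preprint, 2025.
\bibitem{bs} \'A. Backhausz and B. Szegedy. On the almost eigenvectors of random regular graphs. \emph{Ann. Probab.} 47, 2019.
\bibitem{bbkmw} A. S. Bandeira, J. Banks, D. Kunisky, C. Moore, and A. S. Wein. Spectral planting and the hardness of refuting cuts, colorability, and communities in random graphs. arXiv:2008.12237.
\bibitem{bkm} J. Banks, R. Kleinberg, and C. Moore. The Lov\'asz theta function for random regular graphs and community detection in the hard regime. \emph{SIAM J. Comput.} 48, 2019.
\bibitem{bmr} J. Banks, S. Mohanty, and P. Raghavendra. Local statistics, semidefinite programming, and community detection. arXiv:1911.01960.
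\bibitem{bt} J. Banks and L. Trevisan. Vector colorings of random, Ramanujan, and large-girth irregular graphs. arXiv:1907.02539.
\bibitem{bc} C. Bordenave and P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. \emph{Probab. Theory Related Fields} 163, 2015.
\bibitem{bowen} L. Bowen. Strong convergence of the degree regular block model by the polynomial method. arXiv:2612.17118.
\bibitem{decelle} A. Decelle, F. Krzakala, C. Moore, and L. Zdeborov\'a. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. \emph{Phys. Rev. E} 84, 2011.
\bibitem{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195, 2008.
\bibitem{jmr} A. Javanmard, A. Montanari, and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. arXiv:1511.08769.
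\bibitem{kms} D. Karger, R. Motwani, and M. Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM} 45, 1998.
\bibitem{montanari} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{ms} A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. arXiv:1504.05910.
\bibitem{skz} A. Saade, F. Krzakala, and L. Zdeborov\'a. Spectral clustering of graphs with the Bethe Hessian. \emph{NIPS}, 2014.
\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{wormald} N. C. Wormald. Models of random regular graphs. In \emph{Surveys in Combinatorics}, 1999.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

The statement about $X$ follows from the statement about bounded vectors. To see this, clip $f\sim N(0,X)$ at $\pm L$ and apply the first statement with error $\eps/(2L^2)$. Both sides are bounded quadratic forms, so clipping changes their expectations by an amount that tends to zero as $L\to\infty$, uniformly in $X$. By rounding, we may also assume that $f$ takes values in a fixed finite set $\Sigma\subset[-1,1]$ containing $0$.

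The plan is to reveal $f$ on a small set of vertices. There are few enough ways to do this for a union bound. Yet the revealed values suffice to reconstruct, by a local rule, the part of $f$ on which $H$ is negative.

Let $\delta>0$ be small, and let $m=\lceil\delta^{-1/10}\rceil$. In this appendix, inner products are computed on $G$, and $o(1)$ refers to $n\to\infty$. Constants in $O(\cdot)$ may depend on $d$, $H$, $\Sigma$ and $\eps$, but not on $\delta$ or on the level $j$.

A \emph{hint} is a function $Y:[n]\to\Sigma$ with at most $2\delta n$ nonzero values. Given a hint, we refine the types by appending $Y_u$ to $\ty_{R+1}(u)$ and then continuing the recursion as before. This leaves the spaces of index at most $R$ unchanged, and~\eqref{eq:nest} still holds. Moreover $Y\in\cV_{R+1}$, and $H\cV_j\subset\cV_{j+1}$ for $j\ge R$.

\begin{lemma}\label{lem:hint}
For sufficiently small $\delta$, w.h.p.\ the following hold for every hint and all $R\le j\le R+1+m^2$.
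\begin{enumerate}
\item[(a)] If $F,F'\in\cU_{j+1}\ominus\cE_j$ are bounded by $1$, then $\ip F{QF'}=O(\delta^{1/3})$.
\item[(b)] If $h\in\cE_j\ominus\cU_j$ is bounded by $1$, then $\|S^*h\|^2\le\|h\|^2+O(\delta^{1/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=R$, part (b) does not involve the hint. It follows from (P1), because on the tree the values $h(u,v)$ for $v\sim u$ are independent and centered given $B_R(u)$. We now fix $Y$ and $j\ge R$, and prove (a) for $j$ and (b) for $j+1$.

Label the half-edge from $u$ to $v$ by $(\ty_j(u),\ty_j(v))$. Suppose we pair the half-edges afresh, in any way that matches each label with its reverse. By induction on $i$, no type $\ty_i$ with $i\le j+1$ changes. So the labels and the edge counts between groups do not change either. Conditional on the labels, therefore, all the $\ty_{j+1}(u)$ are fixed, and the pairing is a product of uniformly random matchings between label classes.

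Let $\Phi$ be any function of $\ty_{j+2}$ bounded by $1$. Switching two edges within one of these matchings changes $\ty_{j+2}$ at no more than four vertices. By Azuma's inequality for switchings (as in~\cite[Theorem 2.19]{wormald}), the average of $\Phi$ is within $\delta^{1/3}$ of its conditional expectation, except with probability $\exp(-\Omega(\delta^{2/3}n))$. The implied constant depends only on $d$.

There are $\exp(O(\delta\log(1/\delta)\,n))$ hints. By convexity it is enough to consider $\Phi$ with values $\pm1$, and the number of these does not depend on $n$. So w.h.p.\ the estimate holds for all $Y$, $j$ and $\Phi$ at once.

It remains to compute conditional expectations. The number of label classes does not depend on $n$, so classes of size less than $\sqrt n$ contribute $o(1)$. In the other classes, the partners of any two half-edges are independent and uniform in the appropriate classes, up to total variation distance $o(1)$.

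In (a), $F'$ sums to zero on each class. So $\ip F{QF'}$ has conditional expectation $o(1)$, as required.

In (b), regard $h\in\cE_{j+1}$ as a fixed function of pairs of types, and let $\bar h(e)$ be its conditional expectation on the half-edge $e$. By symmetry $\bar h\in\cU_{j+1}$. Concentration gives $\ip h{\bar h}=\|\bar h\|^2+O(\delta^{1/3})$, and
\[
\|S^*h\|^2-\|h\|^2=\frac1n\sum_u\ \sum_{e\ne e'\text{ at }u}h(e)h(e')\le d\,\|\bar h\|^2+O(\delta^{1/3})\,.
\]
If $h\perp\cU_{j+1}$, the first estimate gives $\|\bar h\|^2=O(\delta^{1/3})$, and (b) follows.
\end{proof}

\emph{A nearly monotone quantity.} Fix $f$ and a hint. Let $F_j$ be the projection of $Sf$ onto $\cE_j$. By~\eqref{eq:nest}, the projection of $Sf$ onto $\cU_j$ is $Sf_{\le j}$. Hence
\[
h_j=F_j-Sf_{\le j}\in\cE_j\ominus\cU_j\qquad\text{and}\qquad D_j=Sf_{\le j+1}-F_j\in\cU_{j+1}\ominus\cE_j\,,
\]
and $Sf_{j+1}=h_j+D_j$. The projections are conditional averages of $f$, so $h_j$ and $D_j$ are bounded by $2$. For $j\ge R$, define
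\begin{align*}
\cQ_j&=\ip{F_j}{(r+wQ)F_j}+\ip{f_{\le j}}{(\Lambda-rd)f_{\le j}}\\
&=\ip{f_{\le j}}{Hf_{\le j}}+2\ip{h_j}{wQSf_{\le j}}+\ip{h_j}{(r+wQ)h_j}\,.
\end{align*}
The quantity $\cQ_R$ involves only bounded functions of finitely many unrefined types. So by (P1), $\cQ_R\ge\cQ(f_{\le R})-o(1)$, uniformly in $f$. We claim that, for $j$ in the range of Lemma~\ref{lem:hint},
\begin{equation}\label{eq:mono}
\cQ_{j+1}\ge\cQ_j-O(\delta^{1/3})\,.
\end{equation}

The operator $N=r+wQ$ is positive definite and preserves $\cE_j$, and multiplication by $\Lambda$ preserves $\cV_j$. Therefore
\[
\cQ_{j+1}-\cQ_j=\ip{D_j+h_{j+1}}{N(D_j+h_{j+1})}+\ip{f_{j+1}}{(\Lambda-rd)f_{j+1}}\,.
\]
Put $\tilde w=r-w^2/r$ and $F=D_j-wQD_j/r$. Then $NF=\tilde wD_j$, which lies in $\cU_{j+1}\ominus\cE_j$ and is orthogonal to $h_{j+1}$. By positivity of $N$ and Lemma~\ref{lem:hint}(a), the first term above is at least
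\[
2\ip{D_j+h_{j+1}}{NF}-\ip F{NF}=\ip{D_j}{\tilde wD_j}+\tfrac1r\ip{QD_j}{w\tilde wD_j}=\ip{D_j}{\tilde wD_j}+O(\delta^{1/3})\,.
\]
Next, $\ip{D_j}{\tilde wD_j}=\ip{Sf_{j+1}}{\tilde wSf_{j+1}}-\ip{h_j}{\tilde wh_j}$. Combining this with~\eqref{eq:adm} gives
\[
\cQ_{j+1}-\cQ_j\ge(r-w_0^2/r)\big(\|f_{j+1}\|^2-\|h_j\|^2\big)-O(\delta^{1/3})\,.
\]
Finally, $\|h_j\|^2=\ip{S^*h_j}{f_{j+1}}\le\frac12\|S^*h_j\|^2+\frac12\|f_{j+1}\|^2$. So Lemma~\ref{lem:hint}(b) gives $\|h_j\|^2\le\|f_{j+1}\|^2+O(\delta^{1/3})$, which proves~\eqref{eq:mono}.

\emph{Choosing the hint.} For any coloring of the infinite tree, $H$ is positive semidefinite on the square-summable functions of its vertices. Indeed, orient the tree toward an end. On each edge from a parent $u$ to a child $v$, use $2|w_{uv}g_ug_v|\le rg_v^2+w_{uv}^2g_u^2/r$, and then apply~\eqref{eq:adm}.

Let $\varphi$ be a smooth function that vanishes on $[0,\infty)$ and satisfies $t+\varphi(t)\ge-\eps/2$ for all $t$. By (P1), the spectral distribution of $H$ on $G$ converges to a measure on $[0,\infty)$. So $\frac1n\tr\varphi(H)^2=o(1)$.

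Form $Y$ by keeping each value of $f$ independently with probability $\delta$, and setting the others to zero. The expectation of $\|\varphi(H)(Y/\delta-f)\|^2$ is at most $\tr\varphi(H)^2/(\delta n)=o(1)$. So there is a hint for which this norm is $o(1)$, and we fix one.

By Jackson's theorem, some polynomial $p$ of degree at most $m$ is within $O(m^{-20})=O(\delta^2)$ of $\varphi$ on the spectrum of $H$. Thus $\varphi(H)f$ is within $O(\delta)$ of $p(H)Y/\delta$, which lies in $\cV_{R+1+m}$.

\emph{Conclusion.} Since $\|f\|\le1$, there is a $j$ with $R+1\le j\le R+1+m^2$ such that $\|f_{\le j+m}-f_{\le j}\|^2\le1/m$. Put $g=f_{\le j}$ and $g'=f-f_{\le j+m}$. We have $\ip{g'}{Hg}=0$, so
\[
\ip f{Hf}=\ip g{Hg}+\ip{g'}{Hg'}+O(m^{-1/2})\,.
\]
Since $\|h_j\|\le\sqrt d\,\|f_{j+1}\|=O(m^{-1/2})$, iterating~\eqref{eq:mono} gives
\[
\ip g{Hg}=\cQ_j+O(m^{-1/2})\ge\cQ(f_{\le R})-O(m^2\delta^{1/3}+m^{-1/2})\,.
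\]
Both $\varphi(H)f$ and $\varphi(H)g$ are within $O(\delta)$ of $\cV_{j+m}$, and $g'$ is orthogonal to that space. Also $g'$ is within $m^{-1/2}$ of $f-g$. Hence $\ip{g'}{\varphi(H)g'}=O(m^{-1/2})$, and so
\[
\ip{g'}{Hg'}\ge-\eps/2-O(m^{-1/2})\,.
\]
Since $m^2\delta^{1/3}=O(\delta^{2/15})$, the theorem follows by taking $\delta$ small. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Balancing the load.} Write $c_{uv}=\sin2\alpha_{uv}$ with $\alpha_{uv}\in[0,\pi/4]$, so that $\ell_u=-1+\sum_v\sin^2\alpha_{uv}$. We look for numbers $t_{uv}=-t_{vu}$ with $|t_{uv}|\le c_{uv}/2$ such that
\begin{equation}\label{eq:balance}
\ell_u+\sum_{v\sim u}(c_{uv}t_{uv}+t_{uv}^2)\le-\eps_0\qquad\text{for all }u\,.
\end{equation}
The left side is convex in $t$. So by the minimax theorem, it is enough to satisfy each weighted average of these inequalities separately.

Let the weights be $\phi_u^2/n$, where $\phi\ge0$ and $\|\phi\|=1$, and let $\phi'=\phi-\E\phi$. Take
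\[
t_{uv}=\frac{c_{uv}}2\cdot\frac{\phi_v^2-\phi_u^2}{\phi_u^2+\phi_v^2}\,,
\]
or $t_{uv}=0$ if the denominator vanishes. The edge $uv$ then contributes at most $-c_{uv}^2(\phi_u-\phi_v)^2/(4n)$ to the weighted average. Since $c_{uv}^2\ge1/d$, the spectral gap in Corollary~\ref{cor:const} shows that these contributions sum to at most $-\omega\|\phi'\|^2/4$. On the other hand, $\max|\ell_u|\le\omega/16$ gives
\[
\ip\phi{\ell\phi}\le\E\ell+2\|\ell\|\|\phi'\|+\frac\omega8\|\phi'\|^2\,.
\]
The total is at most $\E\ell+8\|\ell\|^2/\omega\le-\eps_0$, which proves~\eqref{eq:balance}.

Let $p_{uv}=\sin^2(\alpha_{uv}+t_{uv})$. The angle here lies in $[0,\pi/2]$, because $|t_{uv}|\le\alpha_{uv}$. Since $\sin^2(\alpha+t)\le\sin^2\alpha+t\sin2\alpha+t^2$, we obtain
\begin{equation}\label{eq:p}
\sum_{v\sim u}p_{uv}\le1-\eps_0\qquad\text{and}\qquad\sqrt{p_{uv}(1-p_{vu})}+\sqrt{p_{vu}(1-p_{uv})}=c_{uv}\,.
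\end{equation}

\emph{From walks to vectors.} We use a version of the construction in~\cite{bt} in which the walk may stop. On the universal cover of $G$, a walk started at $u$ moves to the neighbor $v$ with probability $p_{uv}$. After a step from $u$ to $v$, it moves on to $v'\ne u$ with probability $p_{vv'}/(1-p_{vu})$. With the remaining probability, which is always at least $\eps_0$, it stops.

Let $\pi_u$ be the law of the final position, and let $\pi_{u\setminus v}$ be that law conditioned on the walk not starting with a step to $v$. For $u\sim v$,
\[
\pi_u=(1-p_{uv})\,\pi_{u\setminus v}+p_{uv}\,\pi_{v\setminus u}\,,
\]
and the two measures on the right have disjoint supports. So by~\eqref{eq:p}, the unit vectors
\[
\xi_u=\Big((-1)^{\mathrm{dist}(u,v')}\sqrt{\pi_u(v')}\Big)_{v'}
\]
satisfy $\xi_u\cdot\xi_v=-c_{uv}$. Discarding the coordinates at distance more than $L$ from $u$ changes $\xi_u$ by at most $(1-\eps_0)^{L/2}$.

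Whenever the ball of radius $L+1$ around $u$ in $G$ is a tree, the truncated $\xi_u$ can be regarded as a vector indexed by the vertices of $G$. At the other vertices, let $\xi_u$ be any unit vector. Let $X$ be the sum of $Z$ and the Gram matrix of the vectors $\sqrt{1-Z_{uu}}\;\xi_u$. Up to errors that vanish as $L\to\infty$, $X$ has unit diagonal, and $X_{uv}=-c$ on every edge whose endpoints both have such tree-like balls. By (P1), all but $o(n)$ edges are of this kind. Rescaling the diagonal proves the bound on $\hat\vartheta$.

\emph{Short cycles.} Every exceptional vertex lies within distance $L+1$ of a cycle of length at most $2L+3$. By (P2), the neighborhoods of radius $3L$ of these cycles are disjoint and unicyclic. Each one maps homomorphically to an edge or to the cycle of length $\gamma$. So it carries unit vectors whose inner product across every edge is $-1$ or $-\cos(\pi/\gamma)$ respectively.

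Let $c'=\min\{c,\cos(\pi/\gamma)\}$. By mixing Gram matrices with the identity, we may give both these vectors and $X$ the edge value $-c'$. Call the two resulting systems of vectors $\xi^{\mathrm{in}}$ and $\xi^{\mathrm{out}}$, and place them in orthogonal spaces. Assign to $u$ the vector
\[
\cos\beta_u\;\xi^{\mathrm{in}}_u+\sin\beta_u\;\xi^{\mathrm{out}}_u\,,
\]
where $\beta_u$ is $0$ within distance $L+2$ of the short cycles, is $\pi/2$ at distance $2L+2$ or more, and is linear in the distance in between.

The Gram matrix of these vectors is within some $\eps_L$ of $1$ on the diagonal and of $-c'$ on every edge, where $\eps_L\to0$ as $L\to\infty$. Correcting these entries exactly changes the matrix by at most $(d+1)\eps_L$ in operator norm. So after adding $(d+1)\eps_LI$ and rescaling, we have a correlation matrix equal to $-c'/(1+(d+1)\eps_L)$ on every edge. Letting $L\to\infty$ proves the bound on $\vartheta$. \qed

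\end{document}
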